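# Generalized Regenerator Location and Group Steiner Forest Have No $\log^{3-\varepsilon} n$-Approximation Unless NP ⊆ QP

Claude

*Autonomous unpublished manuscript*

Optical signals have limited reach, and the regenerators that restore them are costly. The *generalized regenerator location problem* (GRLP) asks for the fewest regenerators, placed at given candidate sites, that let every two terminals communicate. We prove that, for every fixed $\varepsilon>0$, the GRLP on $n$ nodes cannot be approximated within $\log^{3-\varepsilon}n$ in polynomial or quasi-polynomial time, unless NP has deterministic quasi-polynomial-time algorithms. The same holds for the group Steiner forest problem on trees. For both problems the best previous lower bound had exponent 2, and the exponent 3 matches a recent algorithm of Belgi and Nutov. More generally, under the same assumption and for rational $0<\theta\le1$, the best exponent is $2+\theta$ when optimal solutions have at most $2^{(\log n)^\theta}$ connected components. Our construction also shows, unconditionally, that the node-cut formulation of the GRLP has worst-case integrality gap $\Omega(\log^3 n/(\log\log n)^2)$.

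*Keywords:* optical network design; regenerator location; group Steiner forest; hardness of approximation; integrality gap

## 1. Introduction

Light degrades as it passes through a fiber, and a signal that has covered a distance $d_{\max}$ must be restored by a regenerator before it goes farther. Operators want to equip few sites with regenerators. Typically only some sites can house them, and only some nodes exchange traffic.

Chen, Ljubić, and Raghavan (2015) modeled this situation as the *generalized regenerator location problem* (GRLP). Following them, we pose it on the *communication graph* $B=(N,E)$, which joins two nodes when their fiber distance is at most $d_{\max}$. The node set is partitioned into candidate sites $S$ and terminals $T$. Two nonadjacent terminals form an *NDC* (not directly connected) *pair*. A set $L\subseteq S$ is *feasible* if every NDC pair is joined by a path whose internal nodes all lie in $L$. We seek a feasible set of minimum size, and denote this size by OPT. We write $n=|N|$ and let $k$ be the number of NDC pairs.

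In the original *regenerator location problem* (RLP) of Chen et al. (2010), every node is both a site and a terminal. Solutions are then connected dominating sets, and a logarithmic approximation ratio is attainable. A solution of the GRLP can instead split into many components, with different pairs using different components. Chen et al. (2015) found that the methods for the RLP do not carry over. This paper determines, under a standard assumption, how much harder the GRLP is to approximate.

**Our Contribution.** Let QP be the class of problems solvable in deterministic quasi-polynomial time. Our main result (Theorem 2) is that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial-time algorithm approximates the GRLP within $\log^{3-\varepsilon}n$ for any fixed $\varepsilon>0$. This holds even when the candidate sites induce a forest. The algorithm of Belgi and Nutov (2026) gives ratio $O(\log^3k)$, so the exponent cannot be raised. The same lower bound holds for the group Steiner forest problem on trees (Corollary 1). Under the stated assumption, that problem is therefore harder to approximate than the group Steiner tree problem by almost a full logarithmic factor.

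We also show that the third logarithm comes from the number of components. Fix a rational $0<\theta\le1$, and consider instances whose optimal solutions have at most $2^{(\log n)^\theta}$ components. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the best exponent for these instances is $2+\theta$. Finally, with no complexity assumption, we exhibit instances on which the strengthened node-cut formulation of Chen et al. (2015) has integrality gap $\Omega(\log^3n/(\log\log n)^2)$ (Theorem 3).

**Organization of the Paper.** After reviewing earlier work, we collect the results we use in §2. Section 3 contains the main new construction, a covering problem with paired demands that supplies two logarithmic factors. Section 4 builds a tree that supplies one more. We combine the two in §5, treat the integrality gap in §6, and conclude in §7.

### 1.1. Related Literature

Logarithmic upper and lower bounds for the RLP are due to Flammini et al. (2011) and Sen et al. (2010). For the GRLP, Chen et al. (2015) gave formulations, a branch-and-cut algorithm, and heuristics.

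The GRLP is closely related to the *group Steiner forest problem* (GSFP), also called *generalized connectivity* or *set connectivity*. Its input is a graph with edge costs and $k$ pairs of node sets, called groups. The task is to buy a cheapest subgraph that contains, for each pair, a path between its two groups. Alon et al. (2006) introduced the problem, and Chekuri et al. (2011) gave an $O(\log^2n\log^2k)$-approximation.

The *group Steiner tree problem* is the case in which one group of each pair is a common root. Garg et al. (2000) gave its first polylogarithmic approximation. Chen and Zhu (2026) and Hajiaghayi and Yun (2026) recently improved the ratio on general graphs, the latter to $O(\log n\log k)$. Belgi and Nutov (2026) then obtained $O(\log^2k)$ for the tree problem and $O(\log^3k)$ for the GSFP.

To our knowledge, the best previous lower bounds for the GSFP and the GRLP were inherited from the tree problem. Halperin and Krauthgamer (2003) excluded ratio $\log^{2-\varepsilon}k$ unless NP has quasi-polynomial-time Las Vegas algorithms. Grandoni et al. (2019) sharpened this to $\Omega(\log^2k/\log\log k)$ under stronger assumptions. Halperin et al. (2007) proved an integrality gap of $\Omega(\log^2k)$.

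Our proof borrows several ideas. Encoding a two-prover game by partitions of its answers comes from the set cover reductions of Lund and Yannakakis (1994) and Feige (1998). Naor et al. (1995) used universal sets to make such reductions deterministic. The recursive tree of §4 follows Halperin and Krauthgamer (2003) and Halperin et al. (2007); we give a deterministic version and prove a bound for partial solutions. The new step is to hash the answers of one game into ranges of many different sizes, and to show that inconsistent answers must pay for these sizes almost separately.

## 2. Preliminaries

Logarithms are to base 2 and are taken to be at least 1 in asymptotic bounds. Algorithms are deterministic. The *components* of $L\subseteq S$ are those of the induced graph $B[L]$.

### 2.1. The Known Upper Bound

Belgi and Nutov (2026, Corollary 8) give a polynomial-time GSFP algorithm with the following guarantee. If $m$ trees of total cost $C$ together serve all $k$ pairs, it returns a solution of cost $O(\log^2k\log m)\,C$. We use this result only to show that our lower bounds are tight.

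**Lemma 1.** *The GRLP has a polynomial-time $O(\log^2k\log m)$-approximation, where $m\le k$ is the number of components of an optimal solution.*

**Proof.** Start from $B[S]$, attach two pendant nodes $s^0,s^1$ to each $s\in S$, and give every edge cost 1. For each NDC pair $(t,t')$, create the groups $\{s^0:\{s,t\}\in E\}$ and $\{s^1:\{s,t'\}\in E\}$. An optimal GRLP solution yields $m$ trees of total cost at most $3\,\mathrm{OPT}$ that serve all pairs. Conversely, a tree serving a pair contains a pendant node, so it has at least as many edges as nodes of $S$. The nodes of $S$ in all such trees of a GSFP solution form a feasible set. □

### 2.2. Projection Games

A *game* $\mathcal G$ consists of a biregular bipartite graph with parts $U$ and $V$, label sets $\Sigma$ and $\Gamma=\{0,1\}^t$, and a surjection $\pi_{uv}:\Sigma\to\Gamma$ for each edge $uv$. A labeling assigns $x_u\in\Sigma$ to each $u\in U$ and $\tau_v\in\Gamma$ to each $v\in V$. It *satisfies* $uv$ if $\pi_{uv}(x_u)=\tau_v$. The value $\operatorname{val}(\mathcal G)$ is the largest fraction of edges satisfied by a labeling.

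Put $|\mathcal G|=|U|+|V|+|\Sigma|+|\Gamma|$. By biregularity, a uniform $v\in V$ and a uniform neighbor $u$ of $v$ form a uniform edge, and $u$ is uniform in $U$.

Raz (1998) proved that the $t$-fold parallel repetition of a game of value at most $1-\delta$ has value $2^{-\Omega(t)}$, where the constant depends only on $\delta>0$ and the sizes of the label sets. Together with the PCP theorem (Arora and Safra 1998, Arora et al. 1998), in the regular clause–variable form of Feige (1998, §2), this gives the following standard statement.

**Fact 1.** *Given a 3SAT formula of length $\nu\ge2$ and an integer $r\ge1$, one can construct in time $\nu^{O(r)}$ a game with $t\ge r$. Its value is 1 if the formula is satisfiable and at most $2^{-r}$ otherwise.*

In a game of small value, short lists of labels rarely agree.

**Lemma 2.** *Let $(\Lambda_u)_{u\in U}$ and $(\Lambda'_u)_{u\in U}$ be families of subsets of $\Sigma$, each subset of size at most $\ell$, where $\ell\ge1$. Choose $v\in V$ uniformly, and choose two neighbors $u,u'$ of $v$ uniformly and independently. Then*
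$$\Pr\big[\pi_{uv}(\Lambda_u)\cap\pi_{u'v}(\Lambda'_{u'})\neq\varnothing\big]\le\ell^2\operatorname{val}(\mathcal G).$$

**Proof.** Label each $u$ by a uniform member of $\Lambda_u$. For each $v$, choose a uniform neighbor $u'$ and a uniform $x'\in\Lambda'_{u'}$, and label $v$ by $\pi_{u'v}(x')$. Use an arbitrary label whenever the list is empty. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the probability in the statement. □

### 2.3. Two Families of Functions

Identify $\Gamma$ with the field of order $2^t$. For $1\le j\le t$, let $\mathcal F_j$ be the family, indexed by $(\xi,\eta)\in\Gamma^2$, of maps that send $\tau$ to the first $j$ bits of $\xi\tau+\eta$. If $f\in\mathcal F_j$ is uniform and $\tau\ne\tau'$, then $f(\tau)$ and $f(\tau')$ are independent and uniform in $\{0,1\}^j$.

A family $\mathcal U$ of maps $\Gamma\to\{0,1\}$ is *$R$-universal* if every assignment of bits to at most $R$ elements of $\Gamma$ extends to a member of $\mathcal U$.

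**Fact 2** (Naor et al. 1995). *An $R$-universal family can be listed in time $2^{O(R)}|\Gamma|^{O(1)}$.*

By repeating members if necessary, we assume that the list has at least $2^R$ entries.

## 3. A Covering Problem with Paired Demands

In this section we have a set of *items*. Each item belongs to one *hub* and has a *side*, 0 or 1. A *demand* is a pair $(A^0,A^1)$, where $A^\sigma$ is a set of items of side $\sigma$. A set $X$ of items *serves* the demand if some hub contains both an item of $X\cap A^0$ and an item of $X\cap A^1$. The hubs will later become the components of $B[S]$.

### 3.1. Construction

Fix integers $H,R\ge2$, a game $\mathcal G$ with $t\ge H$, and an $R$-universal family $\mathcal U$ on $\Gamma$.

The hubs are the pairs $(a,b)\in\{0,1\}^H\times\{0,1\}$. The items of side $\sigma$ in hub $(a,b)$ are the tuples $(a,b,\sigma,u,x)$ with $u\in U$ and $x\in\Sigma$.

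We create one demand for each choice of:

- a *level* $j\in\{1,\dots,H\}$ and a suffix $c\in\{0,1\}^{H-j}$;
- a node $v\in V$ and four neighbors $u_{b\sigma}$ of $v$, for $b,\sigma\in\{0,1\}$, not necessarily distinct;
- maps $f\in\mathcal F_j$ and $g\in\mathcal U$.

These choices send each label $\tau\in\Gamma$ to the hub $h(\tau)=\big((f(\tau),c),\,g(\tau)\big)$. The demand is given by
$$A^\sigma=\big\{(a,b,\sigma,u_{b\sigma},x)\ :\ h(\pi_{u_{b\sigma}v}(x))=(a,b)\big\},\qquad \sigma=0,1. \tag{1}$$

The construction takes time polynomial in $|\mathcal G|2^R$ and has at least $2^R$ demands, counted with repetition. The projections are surjective, so the set of all items serves every demand, at the hub $h(\tau)$ for any $\tau$. Put
$$W_1=2^{H+2}|U|.$$

**Lemma 3.** *If $\operatorname{val}(\mathcal G)=1$, then some set of $W_1$ items serves every demand.*

**Proof.** Take a labeling $(x_u),(\tau_v)$ that satisfies all edges, and select all items $(a,b,\sigma,u,x_u)$. A demand with node $v$ is served at the hub $h(\tau_v)$. □

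### 3.2. Games of Small Value

We first explain the idea. A solution selects a list of labels for each hub, side, and node $u$. At level $j$, labels are hashed into $q=2^j$ values, so a list of size $\ell$ hits a prescribed value with probability at most $\ell/q$. If the lists on the two sides of a hub have disjoint projections, both hit it with probability at most $(\ell/q)^2$. Lists much shorter than $q$ are therefore wasteful.

On the other hand, a cheap solution has few lists much longer than $q$, and a typical demand of level $j$ sees none of them. Thus each list is useful at only a few of the $H$ levels. The universal family forces every level to consume about $RW_1$ items.

**Lemma 4.** *Suppose that*
$$\operatorname{val}(\mathcal G)\le\frac1{24\,H^2R^2\,8^H}. \tag{2}$$
*Then every set that serves all demands has more than $\beta W_1$ items, where*
$$\beta=\frac{HR}{48\log(HR)}.$$

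**Proof.** Let $|X|\le\beta W_1$. We find a demand that $X$ does not serve. Put $M=HR\ge4$, and define the $W_1$ lists
$$\Lambda(a,b,\sigma,u)=\{x:(a,b,\sigma,u,x)\in X\}.$$
Let $\boldsymbol\ell$ be the size of a uniformly chosen list, so that $\mathbb E\boldsymbol\ell\le\beta$.

*Step 1: Choosing the level.* For an integer $\ell\ge0$, let
$$\psi_j(\ell)=\begin{cases}\ell\min\{1,\ell/2^j\},&\ell\le M2^j,\\ 0,&\text{otherwise.}\end{cases}$$
At most $\lceil\log M\rceil$ levels satisfy $\ell/M\le2^j<\ell$, and each contributes $\ell$ to $\sum_j\psi_j(\ell)$. The levels with $2^j\ge\ell$ contribute a geometric series with sum at most $2\ell$. The other levels contribute nothing. Hence
$$\sum_{j=1}^H\psi_j(\ell)\le(\lceil\log M\rceil+2)\,\ell\le3\ell\log M.$$
We can therefore fix a level $j$ with
$$\mathbb E\,\psi_j(\boldsymbol\ell)\le\frac{3\beta\log M}{H}=\frac R{16}. \tag{3}$$
Write $q=2^j$.

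*Step 2: Avoiding long lists and agreements.* Choose $c$, $v$, and $f\in\mathcal F_j$ uniformly and independently. Then choose the four neighbors $u_{b\sigma}$ of $v$ uniformly and independently. For $i\in\{0,1\}^j$ and $b,\sigma\in\{0,1\}$, put
$$\Lambda_{ib\sigma}=\Lambda\big((i,c),b,\sigma,u_{b\sigma}\big),\qquad \ell_{ib\sigma}=|\Lambda_{ib\sigma}|,\qquad P_{ib\sigma}=\pi_{u_{b\sigma}v}(\Lambda_{ib\sigma}).$$
Each $u_{b\sigma}$ is uniform in $U$ and independent of $c$. Thus, for every function $\psi$,
$$\mathbb E\sum_{i,b,\sigma}\psi(\ell_{ib\sigma})=4q\,\mathbb E\,\psi(\boldsymbol\ell). \tag{4}$$

Let $\mathcal E_1$ be the event that some $\ell_{ib\sigma}$ exceeds $Mq$. By (4) and Markov's inequality,
$$\Pr[\mathcal E_1]\le\frac{4q\beta}{Mq}\le\frac14.$$

Let $\mathcal E_2$ be the event that, for some $i$, two of the four lists $\Lambda_{ib\sigma}$ have size at most $Mq$ and have intersecting projections. Fix $c$, $i$, and two of the four index pairs $(b,\sigma)$. Apply Lemma 2 to the two corresponding families of lists, after replacing every list longer than $Mq$ by the empty set. A union bound and (2) give
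$$\Pr[\mathcal E_2]\le6q\,(Mq)^2\operatorname{val}(\mathcal G)\le\frac14.$$

Call the outcome *regular* if neither event occurs. Regularity does not depend on $f$. In a regular outcome, the four sets $P_{ib\sigma}$ are pairwise disjoint for each $i$.

*Step 3: Counting threats.* A *threat* is a triple $(i,b,\tau)$ such that
$$\tau\in P_{ib0},\qquad f(\tau)=i,\qquad i\in f(P_{ib1}).$$
Let $Z$ be the number of threats if the outcome is regular, and let $Z=0$ otherwise.

Condition on a regular choice of $c$, $v$, and the neighbors. A label $\tau\in P_{ib0}$ does not lie in $P_{ib1}$. By pairwise independence and a union bound, $(i,b,\tau)$ is a threat with probability at most $q^{-1}\min\{1,\ell_{ib1}/q\}$. The expected number of threats with given $i$ and $b$ is therefore at most
$$\frac{\ell_{ib0}}q\min\Big\{1,\frac{\ell_{ib1}}q\Big\}\le\frac{\psi_j(\max\{\ell_{ib0},\ell_{ib1}\})}q\le\frac{\psi_j(\ell_{ib0})+\psi_j(\ell_{ib1})}q.$$
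The first inequality uses that both sizes are at most $Mq$. Summing and applying (4) and (3), we obtain $\mathbb EZ\le4\,\mathbb E\,\psi_j(\boldsymbol\ell)\le R/4$. Hence $\Pr[Z>R]\le1/4$.

The three bad events have total probability at most $3/4$. We can therefore fix a regular outcome with at most $R$ threats.

*Step 4: Defeating the threats.* For each threat $(i,b,\tau)$, prescribe $g(\tau)=1-b$. These prescriptions do not conflict: $\tau$ determines $i=f(\tau)$, and it then determines $b$ because $P_{i00}\cap P_{i10}=\varnothing$. By universality, some $g\in\mathcal U$ obeys all of them. This completes the choice of a demand.

Suppose that $X$ serves this demand at hub $(a,b)$. By (1), we have $a=(i,c)$ for some $i$, and there are $\tau\in P_{ib0}$ and $\tau'\in P_{ib1}$ with $f(\tau)=f(\tau')=i$ and $g(\tau)=b$. But then $(i,b,\tau)$ is a threat, so $g(\tau)=1-b$. This is a contradiction. □

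## 4. A Tree with Expensive Partial Solutions

Fix an integer $D\ge2$ and a second game $\mathcal G'$. In this section $U$, $V$, $\Sigma$, $\Gamma$, $\pi$, and $\mathcal F_1$ refer to $\mathcal G'$. Put $K=|U|$ and $J=U\times\Sigma$. The lower bounds of this section assume that
$$\operatorname{val}(\mathcal G')\le\frac1{2D^2}. \tag{5}$$

### 4.1. One Level

Let $\Omega$ be the set of tuples $(v,u_0,u_1,f)$ in which $v\in V$, the nodes $u_0,u_1$ are neighbors of $v$ (possibly equal), and $f\in\mathcal F_1$. A pair $(u,x)\in J$ *covers* this tuple if, for some $b\in\{0,1\}$,
$$u=u_b\quad\text{and}\quad f(\pi_{uv}(x))=b.$$
By surjectivity, every tuple is covered by some member of $J$. If a labeling $(x_u),(\tau_v)$ satisfies all edges, then the $K$ pairs $(u,x_u)$ cover all of $\Omega$: take $b=f(\tau_v)$.

**Lemma 5.** *Assume (5). Let $Y$ be a random subset of $J$, with any distribution, and put $z=\mathbb E|Y|/K$. Let $p$ be the expected fraction of $\Omega$ covered by $Y$. Then $p\le z$. If $z\ge1/D$, then*
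$$p\le\frac z{1+z/8}.$$

**Proof.** Draw $(v,u_0,u_1,f)\in\Omega$ uniformly and independently of $Y$. Let $\ell_b$ be the number of labels $x$ with $(u_b,x)\in Y$, and put $\ell=\ell_0+\ell_1$. Then $\mathbb E\ell_0=\mathbb E\ell_1=z$.

Condition on everything except $f$. The tuple is covered exactly when at least one of $\ell$ conditions of the form $f(\tau)=b$ holds. Each condition has probability $1/2$, so $p\le\mathbb E\ell/2=z$.

Let $\mathcal E$ be the event that $\ell_0=\ell_1=1$ and the two labels have the same projection to $v$. Lemma 2, applied for each $Y$ to the lists of size one, gives $\Pr[\mathcal E]\le1/(2D^2)$. If $\ell=2$ and $\mathcal E$ fails, the two conditions are identical or independent, so the tuple is covered with probability at most $3/4$. Checking the cases $\ell=0,1,2$ and $\ell\ge3$, we see that the conditional probability of being covered is always at most
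$$\tfrac14\big(\ell+\mathbf 1[\ell\ge1]+\mathbf 1[\mathcal E]\big).$$

Put $\bar z=\min\{1,z\}$. Given $Y$ and $v$, the numbers $\ell_0$ and $\ell_1$ are independent and identically distributed. The inequalities of Jensen and Markov then give
$$\Pr[\ell=0]\ge\Pr[\ell_0=0]^2\ge(1-\bar z)^2.$$
If $z\ge1/D$, then also $\Pr[\mathcal E]\le\bar z^2/2$. Consequently
$$p\le\tfrac14\big(2z+2\bar z-\bar z^2/2\big).$$

For $z\le1$, this gives $p\le z(1-z/8)\le z/(1+z/8)$. For $z\ge1$, it gives $p\le\min\{1,7z/8\}$. This also suffices, because $z/(1+z/8)$ is at least $7z/8$ when $z\le8/7$ and at least 1 when $z\ge8/7$. □

### 4.2. The Recursive Tree

For $0\le i\le D$, let $\mathcal T_i$ be the tree of words over $J$ of length at most $i$. Its root is the empty word, and the children of a word are its extensions by one letter. A word of length $d$ has weight $K^{i-d}$.

For $\omega=(\omega_1,\dots,\omega_i)\in\Omega^i$, the *group* $Q(\omega)$ consists of the leaves $e_1\cdots e_i$ such that $e_d$ covers $\omega_d$ for every $d$. All groups are nonempty, and we count them by their indices $\omega$. A *rooted subtree* is a set $F$ of words closed under taking prefixes, possibly empty. Its weight is denoted by $w(F)$. Put
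$$W_2=(D+1)K^D.$$

**Lemma 6.** (a) *If $\operatorname{val}(\mathcal G')=1$, then some rooted subtree of $\mathcal T_D$ of weight $W_2$ meets every group.*

(b) *Under (5), every rooted subtree of $\mathcal T_D$ that meets a fraction $p$ of the groups has weight at least $(D+1)\,p\,W_2/8$.*

**Proof.** For (a), take a labeling that satisfies all edges, and use all words over the $K$ letters $(u,x_u)$. These letters cover $\Omega$, so every group is met. Each of the $D+1$ word lengths contributes weight $K^D$.

For (b), put $\lambda_i=(i+1)^2/8$. We prove by induction on $i$ that a rooted subtree $F$ of $\mathcal T_i$ meeting a fraction $p$ of the groups satisfies $w(F)\ge K^i\lambda_i\,p$. This is clear when $F$ is empty or $i=0$.

Otherwise, for each $e\in J$, the words of $F$ that begin with $e$ give a rooted subtree $F_e$ of $\mathcal T_{i-1}$ once that letter is deleted. Let $p_e$ be the fraction of groups that $F_e$ meets, and put $z=K^{-1}\sum_ep_e$. By induction,
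$$w(F)=K^i+\sum_ew(F_e)\ge K^i(1+\lambda_{i-1}z). \tag{6}$$

Choose $\omega'\in\Omega^{i-1}$ uniformly, and let $Y=\{e:F_e\text{ meets }Q(\omega')\}$. Then $\mathbb E|Y|=zK$. Moreover, $F$ meets $Q(\omega_1,\omega')$ exactly when $Y$ covers $\omega_1$. Thus Lemma 5 applies to $p$ and $z$.

If $z<1/D$, then $(\lambda_i-\lambda_{i-1})z=(2i+1)z/8\le1$. Hence $1+\lambda_{i-1}z\ge\lambda_iz\ge\lambda_ip$.

If $z\ge1/D$, we use the identity
$$(1+\lambda_{i-1}z)(1+z/8)=\lambda_iz+(1-iz/8)^2.$$
It gives $1+\lambda_{i-1}z\ge\lambda_iz/(1+z/8)\ge\lambda_ip$.

In both cases (6) completes the induction. Finally, $K^D\lambda_D=(D+1)W_2/8$. □

## 5. Inapproximability of the GRLP

We now replace every item of §3 by a copy of the tree of §4. The two gaps then multiply.

### 5.1. Constructing the Communication Graph

*Candidate sites.* Create one *center* node for each hub. For each item $\alpha$, take a copy $\mathcal T^\alpha$ of $\mathcal T_D$ and replace each word of weight $w$ by a path with $w$ nodes. Join the first node of this path to the last node of its parent's path. For the empty word, join it instead to the center of the hub of $\alpha$. Leaves have weight 1 and remain single nodes. All these nodes form $S$, so $B[S]$ is a forest with one tree per hub.

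*Terminals.* For each demand $(A^0,A^1)$ and each $\omega\in\Omega^D$, create two *partner* terminals $t^0$ and $t^1$. Join $t^\sigma$ to the leaves of $Q(\omega)$ in every copy $\mathcal T^\alpha$ with $\alpha\in A^\sigma$. Finally, join every two terminals that are not partners. The NDC pairs are then exactly the pairs of partners.

This graph is the communication graph of a fiber network, namely the same graph with every edge of length $d_{\max}$. Put
$$W=2W_1W_2,\qquad \Delta=\frac{HRD}{768\log(HR)}.$$

**Theorem 1.** *Let $H,R,D\ge2$ be integers, and let $\mathcal G,\mathcal G'$ be games, with $t\ge H$ in $\mathcal G$. The instance above is feasible and can be built in time polynomial in $|\mathcal G|\,|\mathcal G'|^D2^R$. It satisfies $2^R\le k\le n$, and each of its optimal solutions has at most $2^{H+1}$ components. Moreover:*

(a) *If both games have value 1, then $\mathrm{OPT}\le W$.*

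(b) *If (2) and (5) hold, then $\mathrm{OPT}>\Delta W$.*

**Proof.** The size bounds follow from the construction. The instance is feasible because the set of all items serves every demand and all groups are nonempty.

Consider a path between two partners whose internal nodes lie in $S$. Its internal part runs from a leaf of $Q(\omega)$ in a copy $\mathcal T^{\alpha}$ with $\alpha\in A^0$ to a leaf of $Q(\omega)$ in a copy $\mathcal T^{\alpha'}$ with $\alpha'\in A^1$. The two items have different sides, so $\alpha\ne\alpha'$. Since $B[S]$ has one tree per hub, they belong to the same hub. The path contains the center of that hub, and in each of the two copies it contains all nodes representing prefixes of the leaf.

An optimal solution is a union of such internal parts. Each of its components therefore contains one of the $2^{H+1}$ centers.

For (a), select all centers. In the copy of each item given by Lemma 3, also select the nodes representing the subtree of Lemma 6(a). This set is feasible and has $2^{H+1}+W_1W_2\le W$ nodes.

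For (b), let $L$ be feasible. For each item $\alpha$, let $F_\alpha$ be the largest rooted subtree of $\mathcal T^\alpha$ whose representing nodes all lie in $L$. Let $p_\alpha$ be the fraction of groups that it meets. For $\omega\in\Omega^D$, put
$$X_\omega=\{\alpha:F_\alpha\text{ meets }Q(\omega)\}.$$
By the description of paths above, $X_\omega$ serves every demand. Lemma 4 gives $|X_\omega|>\beta W_1$, and averaging over $\omega$ gives $\sum_\alpha p_\alpha>\beta W_1$. By Lemma 6(b),
$$|L|\ge\sum_\alpha w(F_\alpha)\ge\frac{(D+1)W_2}8\sum_\alpha p_\alpha>\frac{(D+1)\beta}{16}\,W>\Delta W.\qquad\square$$

### 5.2. Choosing the Parameters

**Theorem 2.** *The following statements hold even for instances in which $B[S]$ is a forest.*

(a) *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial-time algorithm approximates the GRLP within $\log^{3-\varepsilon}n$, for any fixed $\varepsilon>0$.*

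(b) *Fix $\varepsilon>0$ and a rational $0<\theta\le1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial-time algorithm achieves ratio $\log^{2+\theta-\varepsilon}n$ on instances whose optimal solutions have at most $2^{(\log n)^\theta}$ components.*

(c) *Unless 3SAT formulas of length $\nu$ can be decided in time $2^{O(\nu^\delta)}$ for every $\delta>0$, no quasi-polynomial-time algorithm achieves ratio $o(\log^3n/(\log\log n)^4)$.*

**Proof.** Take a 3SAT formula of sufficiently large length $\nu$. Use Fact 1 to construct $\mathcal G$ with $r=3H+2\lceil\log(HR)\rceil+5$, and $\mathcal G'$ with $r=\lceil\log(2D^2)\rceil$. If the formula is satisfiable, both games have value 1. Otherwise (2) and (5) hold.

By Theorem 1, an algorithm with ratio at most $\Delta$ returns at most $\Delta W$ sites exactly when the formula is satisfiable. Furthermore,
$$R\le\log n\le O\big(R+(H+\log R+D\log D)\log\nu\big), \tag{7}$$
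and the upper bound also holds for the logarithm of the construction time.

For (b), we may assume $\varepsilon<1$. Fix an integer $C>3/\varepsilon$, and set
$$R=D=\lceil\log\nu\rceil^C,\qquad H=\lfloor R^\theta\rfloor-1.$$
Optimal solutions have at most $2^{H+1}\le2^{(\log n)^\theta}$ components. We have $\Delta=\Omega(R^{2+\theta}/\log R)$, while (7) gives $\log n=O(R^{1+1/C}\log R)$. Since
$$(1+1/C)(2+\theta-\varepsilon)<2+\theta,$$
it follows that $\log^{2+\theta-\varepsilon}n\le\Delta$ for large $\nu$. Both the construction and the algorithm take time quasi-polynomial in $\nu$. Such an algorithm would therefore place 3SAT in QP.

Part (a) is the case $\theta=1$, in which the restriction on components is vacuous.

For (c), suppose that the algorithm runs in time $2^{O(\log^an)}$ for an integer $a\ge1$. Given a rational $0<\delta<1$, set
$$R=\lceil\nu^{\delta/a}\rceil,\qquad H=\big\lceil R/\lceil\log\nu\rceil\big\rceil,\qquad D=\big\lceil R/\lceil\log\nu\rceil^2\big\rceil.$$
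Then $\log n=\Theta(R)$ by (7), and $\log\nu=\Theta(\log R)$. Hence $\Delta=\Omega(\log^3n/(\log\log n)^4)$, which eventually exceeds the ratio of the algorithm. The formula is thus decided in time $2^{O(R^a)}=2^{O(\nu^\delta)}$. □

By Lemma 1, the exponents $3$ in (a) and $2+\theta$ in (b) are attained in polynomial time.

**Corollary 1.** *Parts (a) and (c) of Theorem 2 hold, under the same assumptions, for the GSFP on trees, where $n$ is the number of nodes plus the number of pairs.*

**Proof.** Give the edges of $B[S]$ cost 1, and replace each pair of partners by their two neighborhoods in $S$. These two groups are disjoint. A tree with at least one edge has between half as many and as many edges as nodes. The optimum of this GSFP instance therefore lies between $\mathrm{OPT}/2$ and $\mathrm{OPT}$.

Join all centers to one new node by edges of cost $|S|$. The graph becomes a tree. The optimum is unchanged, because all the original edges together cost less than $|S|$. The number of nodes plus pairs lies between $2^R$ and $|N|$, so the proof of Theorem 2 applies with gap $\Delta/2$. □

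## 6. Strength of the Node-Cut Formulation

Call $Z\subseteq S$ a *separating node cut* if, for some NDC pair, it meets every path that joins the pair through $S$. The branch-and-cut algorithm of Chen et al. (2015) uses the formulation NSCUT, whose linear relaxation is
$$v_{\mathrm{LP}}=\min\Big\{\sum_{s\in S}y_s\ :\ \sum_{s\in Z}y_s\ge1\text{ for every separating node cut }Z,\quad 0\le y\le1\Big\}.$$

**Theorem 3.** *There are GRLP instances with arbitrarily large $n$, in which $B[S]$ is a forest, such that*
$$\mathrm{OPT}/v_{\mathrm{LP}}=\Omega\big(\log^3n/(\log\log n)^2\big).$$

**Proof.** Consider the game on the complete bipartite graph in which $U$, $V$, $\Sigma$, and $\Gamma$ are copies of $\{0,1\}$ and $\pi_{uv}(x)=x+uv \bmod 2$. This is the well-known CHSH game. Its four constraints sum to $0=1$ modulo 2, so its value is at most $3/4$. Its $t$-fold repetition has size $2^{O(t)}$, value $2^{-\Omega(t)}$, and bijective projections.

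Take $R$ large, $H=R$, and $D=\lceil R/\log R\rceil$. Let $\mathcal G$ and $\mathcal G'$ be repetitions with $t=\Theta(R)$ and $t=\Theta(\log D)$, respectively. Choose the constants so that (2) and (5) hold and $t\ge H$ in $\mathcal G$. Theorem 1 gives $\log n=\Theta(R)$ and $\mathrm{OPT}>\Delta W$, where $\Delta=\Omega(R^3/\log^2R)$. It remains to show that $v_{\mathrm{LP}}\le W$.

We mark the label sets and projections of $\mathcal G'$ with primes. Set $y_s=1$ at the centers. In every copy $\mathcal T^\alpha$, set $y_s=|\Sigma|^{-1}|\Sigma'|^{-d}$ at the nodes representing words of length $d$. There are $W_1|\Sigma|$ items and $(K|\Sigma'|)^d$ words of length $d$. Hence
$$\sum_sy_s=2^{H+1}+W_1\sum_{d=0}^DK^dK^{D-d}\le W.$$

To prove that $y$ is feasible, fix the partners created for a demand (1) and an index $\omega\in\Omega^D$. We construct a random path between them. Draw $\tau\in\Gamma$ and $\tau_1,\dots,\tau_D\in\Gamma'$ uniformly and independently. With $(a,b)=h(\tau)$, the label $\tau$ selects two items in the same hub,
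$$\alpha^\sigma=\big(a,b,\sigma,u_{b\sigma},\pi_{u_{b\sigma}v}^{-1}(\tau)\big)\in A^\sigma,\qquad\sigma=0,1.$$
If $\omega_d=(v',u'_0,u'_1,f')$, put $u'=u'_{f'(\tau_d)}$. The label $\tau_d$ selects the letter $e_d=\big(u',(\pi'_{u'v'})^{-1}(\tau_d)\big)$, which covers $\omega_d$. Join the partners through the leaf $e_1\cdots e_D$ of $\mathcal T^{\alpha^0}$, the center, and the same leaf of $\mathcal T^{\alpha^1}$.

A given item is selected by at most one value of $\tau$. A given letter is selected at position $d$ by at most one value of $\tau_d$. Each $s\in S$ therefore lies on the path with probability at most $y_s$. A node cut $Z$ separating the partners always meets the path, so $\sum_{s\in Z}y_s\ge1$. □

## 7. Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the best exponent of $\log n$ in a polynomial-time approximation ratio is 3 for both the GRLP and the group Steiner forest problem. Two of the three logarithmic factors were known from the group Steiner tree problem. The third arises because each pair may choose the component that serves it, and it grows with the number of components. The same construction gives an unconditional, nearly cubic-logarithmic integrality gap for the node-cut formulation.

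Our instances are worst-case constructions whose fiber networks are far from planar. It would be useful to know how much of the hardness survives on planar networks. It also remains to close the gap of $(\log\log n)^4$ between Theorem 2(c) and Lemma 1.
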